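# A Short Proof of the Regret Inequality for Optimistic Follow The Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Agrawal bound the regret of Optimistic Follow The Leader (OFTL) by a sum of hint errors minus two Bregman divergences per round. We prove their inequality from a single identity. Once the divergences are written out, each summand is the cost paid in that round, plus a telescoping difference, plus two derivatives taken at minimizers, which are non-negative. The proof needs no auxiliary lemma and no convexity of the costs or hints. It also gives the exact gap in the inequality, which we illustrate on online linear regression.

## 1. Introduction

*Online convex optimization* is a game of $T$ rounds on a convex set $\mathcal D\subseteq\mathbb R^n$. In round $t$, a player commits to $w_t\in\mathcal D$, learns a cost function $f_t:\mathcal D\to\mathbb R$, and pays $f_t(w_t)$. Performance against a comparator $w\in\mathcal D$ is measured by the *regret* $\mathcal R_T(w)=\sum_{t=1}^T\big(f_t(w_t)-f_t(w)\big)$.

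*Follow The Leader* (FTL) plays a minimizer of the costs seen so far. When a guess $m_t$ of the next cost is available, *Optimistic FTL* adds this hint to the past costs before minimizing.

The main theorem of Putta and Agrawal [8, Theorem 1] is a regret inequality for OFTL that accounts for both the quality of the hints and the curvature of the costs. They apply it to Follow The Approximate Leader, portfolio selection and linear regression. This paper gives a simpler proof of that theorem.

### 1.1. Our Contributions

The earlier arguments we know start from the regret, or from the minimum cumulative cost, and build the bound through a chain of estimates. We start from the bound and expand it. The proof, in Appendix B, consists of one identity, one sign observation and one telescoping sum. It retains both Bregman terms and allows non-convex functions and arbitrary tie-breaking.

The inequality is due to [8], and first-order optimality and telescoping are standard tools. Our contribution is the direct derivation and the exact gap that it yields.

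### 1.2. Notation

We write $g_t=\sum_{s=1}^t f_s$ for the cumulative cost, with $g_0=0$. For any $F$ differentiable at $y$, convex or not, set
$$B_F(x\|y)=F(x)-F(y)-\nabla F(y)^\top(x-y).$$
As in [8], a function is assumed differentiable wherever a statement uses its gradient. If $X$ is positive semidefinite, $X^+$ denotes its pseudoinverse and $\|v\|_X^2=v^\top Xv$.

## 2. Optimistic Follow The Leader

The version of OFTL in [8] selects the minimizer of least norm. Algorithm 1 permits any minimizer.

> **Algorithm 1: Optimistic Follow The Leader**
>
> **for** $t=1$ **to** $T$ **do**
> 1. Observe the hint $m_t$.
> 2. Play any $w_t\in\arg\min_{\mathcal D}\,(g_{t-1}+m_t)$.
> 3. Observe $f_t$ and pay $f_t(w_t)$.

### 2.1. Regret Inequality

For $1\le t\le T+1$, fix any FTL iterate $w'_t\in\arg\min_{\mathcal D}g_{t-1}$.

**Theorem 1** *Let $\mathcal D$ be convex, and let $f_t,m_t:\mathcal D\to\mathbb R$ be functions for which the minimizers $w_1,\dots,w_T$ and $w'_1,\dots,w'_{T+1}$ exist. Then every $w\in\mathcal D$ satisfies*
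$$\mathcal R_T(w)\le\sum_{t=1}^T\Big((\nabla f_t(w_t)-\nabla m_t(w_t))^\top(w_t-w'_{t+1})-B_{g_t}(w'_{t+1}\|w_t)-B_{g_{t-1}}(w_t\|w'_t)\Big).$$

For convex functions and least-norm minimizers, this is [8, Theorem 1]. Taking $m_t=0$ and $w_t=w'_t$ gives the FTL bound [8, Corollary 2]. Our proof also determines how much the inequality loses.

**Corollary 2** *In Theorem 1, the right side minus the left side equals*
$$g_T(w)-g_T(w'_{T+1})+\sum_{t=1}^T\Big(\nabla(g_{t-1}+m_t)(w_t)^\top(w'_{t+1}-w_t)+\nabla g_{t-1}(w'_t)^\top(w_t-w'_t)\Big).$$
*In particular, equality holds when $w$ minimizes $g_T$ and all the iterates lie in the interior of $\mathcal D$.*

Table 1 places the proof next to the closest earlier arguments, which Appendix A.1 discusses.

**Table 1: Earlier proofs and the present one ($\star$)**

| Proof | Scope | Steps |
|---|---|---|
| [14, Lemma 2] | Previous cost as hint, no Bregman terms | Induction with two comparisons per round |
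| [12, Lemmas D.2, D.3] | Linear costs and hints, with a regularizer | Growth lemma, chain of estimates, telescoping sum |
| [8, Appendix C] | Theorem 1 for convex functions | Three-point identity, repeated regrouping, three telescoping sums |
| Appendix B $\star$ | Theorem 1 | One expansion, one telescoping sum |

## 3. Application: Online Linear Regression

Here the player sees a feature vector $x_t\in\mathbb R^n$ before choosing $w_t\in\mathcal D=\mathbb R^n$, and sees the label $y_t$ afterwards. The cost is $f_t(w)=\frac12(x_t^\top w-y_t)^2$. The forecaster studied in [2, 8] is OFTL with the hint $m_t(w)=\frac12(x_t^\top w)^2$.

### 3.1. Exact Regret

Since the domain has no boundary, Theorem 1 loses nothing against the best comparator. Put $X_t=\sum_{s=1}^t x_sx_s^\top$.

**Corollary 3** *With these costs and hints, and with least-norm minimizers $w_t$ and $w'_t$,*
$$\max_{w\in\mathbb R^n}\mathcal R_T(w)=\frac12\sum_{t=1}^T\Big(y_t^2\,x_t^\top X_t^+x_t-\|w_t-w'_t\|_{X_{t-1}}^2\Big).$$

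Appendix A.2 relates this formula to earlier work.

## 4. Conclusions

The OFTL regret inequality is the sum of two first-order optimality conditions per round and the fact that $w'_{T+1}$ minimizes the total cost. Convexity of the functions becomes useful only afterwards, when one needs lower bounds on the Bregman terms. By Corollary 2, any sharpening against the best comparator must come from iterates on the boundary of $\mathcal D$.

## Appendix A. Prior Work

### A.1. Optimistic FTL

Comparing successive minima of the cumulative cost is the idea behind the Be-The-Leader lemma of Kalai and Vempala [4]. For Follow The Regularized Leader (FTRL), it underlies McMahan's Strong FTRL Lemma [6] and Orabona's regret equality [7, Lemma 7.1]. Our telescoping sum is the same one.

Rakhlin and Sridharan [11] analyze optimistic FTRL with linear costs, and Syrgkanis et al. [13] retain negative movement terms in that analysis. Wang and Abernethy [14, Lemma 2] give a short induction for OFTL that has no curvature terms. Wang et al. [15] allow convex hints and measure curvature by strong convexity constants.

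**The original proof:** Putta and Agrawal [8, Appendix C] expand $f_t(w_t)-f_t(w)$ in each round and apply the three-point identity for Bregman divergences. This creates terms involving the comparator. They finish with three telescoping sums, first-order optimality in three places, and convexity of $g_T$. In our proof the comparator enters only in the last step. Their later paper [9] treats portfolio selection with predictions, and we have not compared our proof with the proofs there.

**The closest short argument:** For linear costs, a standard analysis produces both Bregman terms. It appears in [12, Lemmas D.2 and D.3], and we recall a similar one from Luo's notes [5]. Adapting it gives the shortest other route to Theorem 1 that we know:

1. Prove the growth lemma $F(u)\ge F(z)+B_F(u\|z)$ for a minimizer $z$ of $F$.
2. Apply it to $g_{t-1}$ and to $g_{t-1}+m_t$, and chain the two estimates.
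3. Telescope to bound the regret in terms of values of $f_t-m_t$ and the divergences of those two objectives.
4. Rewrite the differences of $f_t-m_t$ using a third divergence $B_{f_t-m_t}$, and merge it with $B_{g_{t-1}+m_t}$ to obtain $B_{g_t}$.

We rely on the same two optimality conditions, which by Corollary 2 are exactly what the inequality discards in each round. Identity (1) below replaces the growth lemma, the chain, the intermediate regret bound and the final conversion. The saving over this adaptation is smaller than the saving over [8].

### A.2. Online Linear Regression

Regret equalities on unconstrained domains are classical [10, Section 2.1]. Azoury and Warmuth [1] derive such equalities for regularized linear regression. Gaillard et al. [2] and Putta and Agrawal [8, Theorem 12] bound the regret of the unregularized forecaster. Corollary 3 is an equality of the classical kind, included to illustrate Corollary 2. We claim no new rate.

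## Appendix B. Proof of Theorem 1

**Theorem 1** *Let $\mathcal D$ be convex, and let $f_t,m_t:\mathcal D\to\mathbb R$ be functions for which the minimizers $w_1,\dots,w_T$ and $w'_1,\dots,w'_{T+1}$ exist. Then every $w\in\mathcal D$ satisfies $\mathcal R_T(w)\le\sum_{t=1}^T S_t$, where*
$$S_t=(\nabla f_t(w_t)-\nabla m_t(w_t))^\top(w_t-w'_{t+1})-B_{g_t}(w'_{t+1}\|w_t)-B_{g_{t-1}}(w_t\|w'_t).$$

**Proof** Write out the two divergences and use $g_t=g_{t-1}+f_t$. The values at $w_t$ combine to $g_t(w_t)-g_{t-1}(w_t)=f_t(w_t)$, and the gradients at $w_t$ combine to the gradient of $g_t-f_t+m_t=g_{t-1}+m_t$. Hence
$$
\begin{aligned}
S_t={}&f_t(w_t)+g_{t-1}(w'_t)-g_t(w'_{t+1})\\
&+\nabla(g_{t-1}+m_t)(w_t)^\top(w'_{t+1}-w_t)+\nabla g_{t-1}(w'_t)^\top(w_t-w'_t).
\end{aligned}\tag{1}
$$
Each inner product in (1) is the derivative of a function at its minimizer over $\mathcal D$, along a segment contained in $\mathcal D$, so it is non-negative. Drop both and sum over $t$. Since $g_0=0$ and $w'_{T+1}$ minimizes $g_T$,
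$$\sum_{t=1}^T S_t\ \ge\ \sum_{t=1}^T f_t(w_t)-g_T(w'_{T+1})\ \ge\ \mathcal R_T(w).\qquad\blacksquare$$

**Remark** The proof only combines derivatives that share a base point and a direction, so it also covers non-smooth functions. Following Joulani et al. [3], replace $\nabla F(y)^\top(x-y)$ in $B_F$ by the one-sided derivative $F'(y;x-y)$. Read the first term of $S_t$ as $(m_t-f_t)'(w_t;w'_{t+1}-w_t)$. The argument is unchanged whenever these derivatives exist and are finite, as they are for real-valued convex functions on $\mathbb R^n$.

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 2** Sum (1) over $t$ without dropping any term, and subtract $\mathcal R_T(w)=\sum_t f_t(w_t)-g_T(w)$. This gives the stated formula. At an interior minimizer the gradient vanishes, so both inner products are zero. If $w$ minimizes $g_T$, then also $g_T(w)=g_T(w'_{T+1})$. $\blacksquare$

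**Proof of Corollary 3** Let $Y_t=\sum_{s=1}^t y_sx_s$. Up to additive constants,
$$g_t(w)=\tfrac12\|w\|_{X_t}^2-Y_t^\top w,\qquad (g_{t-1}+m_t)(w)=\tfrac12\|w\|_{X_t}^2-Y_{t-1}^\top w.$$
The range of $X_t$ is the span of $x_1,\dots,x_t$, which contains $Y_t$ and $Y_{t-1}$. The least-norm minimizers therefore exist and equal $w'_{t+1}=X_t^+Y_t$ and $w_t=X_t^+Y_{t-1}$. In particular, $w'_{t+1}-w_t=y_tX_t^+x_t$.

We also have $\nabla f_t-\nabla m_t=-y_tx_t$, $B_{g_t}(u\|v)=\frac12\|u-v\|_{X_t}^2$ and $X_t^+X_tX_t^+=X_t^+$. Substituting into the definition of $S_t$ gives
$$S_t=y_t^2\,x_t^\top X_t^+x_t-\tfrac12y_t^2\,x_t^\top X_t^+x_t-\tfrac12\|w_t-w'_t\|_{X_{t-1}}^2.$$
The regret is largest at $w=w'_{T+1}$, where it equals $\sum_t S_t$ by Corollary 2. $\blacksquare$
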